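# Lost Luck in Resampling and the Price of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies confidence boosting, which turns a learner that succeeds with probability $2/3$ on $n$ examples into one that succeeds with probability $1-\delta$. The standard method trains many systems on fresh data and keeps the median or the luckiest one. It multiplies $n$ by $\log(1/\delta)$. Is that factor necessary? For every learner that tolerates a small change of its data distribution, including every agnostic learner with bounded loss, it is not. We show that the factor $\sqrt{\log(1/\delta)}$ suffices, with the usual additive term and the usual number of runs. We also show that this factor is optimal, already for agnostic density estimation. The proof treats a rare failure as a Post-Selection among $1/\delta$ data sets and shows that resampling removes the luck of the selected set. For improper agnostic learning with bounded loss, we further prove that confidence cannot be bought at additive cost, and that its worst-case price in terms of the accuracy $\varepsilon$ is a factor $\varepsilon^{-1+o(1)}$.

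## I. Introduction

Many learning algorithms are first analyzed at constant confidence. To reach confidence $1-\delta$, one runs the algorithm about $L=\ln(1/\delta)$ times on disjoint samples. One then takes a median [16], [18], [20], or keeps the run with the smallest validation error [14], [22]. Apart from validation, this costs order $nL$ examples. It remains the standard black-box tool; see [5] for a recent use.

Better bounds are known when the learner or the problem has more structure. Aden-Ali et al. [1] and Dughmi et al. [11] pay only an additive cost if the learner has a leave-one-out guarantee on every fixed sample. In the agnostic case, the general way to obtain that guarantee multiplies $n$ by $1/\varepsilon$ [2]. Dewasurendra [8] removed this loss for multiclass classification, up to logarithms, without giving a general reduction. Diakonikolas et al. [10] found the factor $\sqrt L$ for identity testing by analyzing one particular statistic.

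What is the price of confidence when the learner is a black box?

For agnostic density estimation and improper agnostic learning, we know of no earlier general factor, depending on $L$ alone, of smaller order than $L$. We also know of no earlier lower bound that rules out an additive cost.

Our analysis has a parallel in Weng's critique of Post-Selection [23], the practice of reporting the luckiest of many trained networks. Its key idea is that selected luck does not carry over to a new draw, so one should rely on the average over all resampled systems. The Lost-Luck theorem of [23] gives all candidates the same expected test error. That statement fails when the candidates differ in true quality, and we do not use it. A similar idea applies to *data sets* instead of networks, where it can be proved.

The new results are the following.

(1) **Lost luck.** If a data set of size $N$ is selected among $e^L$ data sets, a subsample of size $n\ll N/\sqrt L$ is close to a fresh sample from a random nearby distribution. Consequently, every learner that tolerates a change of $\eta$ in total variation can be boosted with $O(n\sqrt L+L/\eta^2)$ examples.

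(2) **Optimality.** No method improves the factor $\sqrt L$ in general. Thus the worst-case price of confidence is $\Theta(\sqrt L)$, both for tolerant learners and for agnostic density estimation with constant approximation factors.

(3) **No additive law for improper agnostic learning.** With bounded loss, the factor is $O(\min\{\sqrt L,1/\varepsilon\})$. It can be as large as $L^{1/4}$, and as large as $\varepsilon^{-1+o(1)}$. In this setting the exponent of $1/\varepsilon$ is settled, while the exponent of $L$ remains between $1/4$ and $1/2$.

Section II defines the problem, and Section III gives the protocols. Section IV proves the Lost-Luck theorem for data sets and the upper bound. Section V proves optimality. Section VI treats bounded losses. Section VII discusses broader issues, and Section VIII concludes.

## II. Confidence Boosting

Examples lie in a standard Borel space $\mathcal Z$. Learners are measurable and may use a random seed. We write TV for total variation distance and KL for relative entropy. Unless stated otherwise, $L=\ln(1/\delta)\ge1$.

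A *task* is a family $\mathcal P$ of distributions, together with a set $G(P)$ of acceptable outputs for each $P\in\mathcal P$. A learner $A$ on $n$ examples is *$\eta$-tolerant* if
$$\Pr_{F\sim Q^n}[A(F)\in G(P)]\ge 2/3\quad\text{whenever } P\in\mathcal P,\ \mathrm{TV}(P,Q)\le\eta .$$
The examples are still independent. Nothing is assumed about an adversary who edits the sample after seeing it.

Robust estimators and tolerant testers have this property by design. Two other kinds of learner have it automatically, with $\mathcal P$ the family of all distributions.

1. **Agnostic density estimation.** For a class $\mathcal C$ of distributions, let $\mathrm{opt}(P)=\inf_{C\in\mathcal C}\mathrm{TV}(P,C)$. An *$(a,\varepsilon)$-estimator* has, for every $P$, TV error at most $a\,\mathrm{opt}(P)+\varepsilon$ with probability at least $2/3$. By the triangle inequality, it is $\varepsilon/(a+1)$-tolerant if error $a\,\mathrm{opt}(P)+2\varepsilon$ is acceptable.

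2. **Agnostic learning with bounded loss.** Each possible output $h$ has a loss $\ell(h,z)\in[0,1]$ and an error $\mathrm{err}_P(h)=\mathbb E_P\,\ell(h,Z)$. A set $\mathcal H$ of outputs serves as the benchmark, and the *excess error* of $h$ is $\mathrm{err}_P(h)-\inf_{h'\in\mathcal H}\mathrm{err}_P(h')$. An *$\varepsilon$-learner* has, for every $P$, excess error at most $\varepsilon$ with probability at least $2/3$. It may be improper, meaning that its output may lie outside $\mathcal H$. It is $\eta$-tolerant if excess error $\varepsilon+2\eta$ is acceptable.

## III. Resampling Protocols

We receive one data set $S=(Z_1,\dots,Z_N)\sim P^N$ and train $R=\lceil72L\rceil$ systems. Each run independently draws a uniformly random ordered list of $n$ distinct indices. These examples form its fit set, and the others form its validation set. The run applies $A$ to the fit set with a fresh seed.

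There are three classical ways to report a result.

1. **Majority:** report the most frequent output.
2. **Center** [16], [20]: in a metric space, report the output around which the smallest ball contains more than half of the outputs.
3. **Post-Selection:** report the output with the smallest average loss on its own validation set.

The fit sets overlap, so the runs are dependent. Hoeffding's inequality for U-statistics [15] handles this dependence by counting $N/n$ disjoint fit sets, and so it again requires $N$ of order $nL$. We will replace $N/n$ by $(N/n)^2$.

## IV. Lost-Luck Theorem for Data Sets

### A. Failure as Post-Selection

Let $E$ be a permutation-invariant set of data sets with $P^N(E)=e^{-L}$. The conditional law $\mu=P^N(\cdot\mid E)$ is exchangeable and satisfies
$$\mathrm{KL}(\mu\,\|\,P^N)\le L. \tag{1}$$
The same holds for the law of the luckiest, or unluckiest, of at most $e^L$ independent data sets under a permutation-invariant score, because its density is at most $e^L$.

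Let $(Z_1,\dots,Z_N)$ have any exchangeable law satisfying (1), where $L\ge0$ and $N\ge2n$.

### B. Luck per Example

Let $Q_j$ be the conditional law of $Z_{j+1}$ given $Z_1,\dots,Z_j$, and put
$$d_j=\mathbb E\,\mathrm{KL}(Q_j\|P),\qquad 0\le j<N.$$
The chain rule gives $\sum_j d_j\le L$.

By exchangeability, $Q_j$ is also the conditional law of every later example given $Z_1,\dots,Z_j$. Hence $Q_j=\mathbb E[Q_{j+1}\mid Z_1,\dots,Z_j]$, and convexity of KL gives $d_j\le d_{j+1}$. It follows that
$$d_j\le \frac{L}{N-j}\le\frac{2L}{N}\qquad(j\le N/2). \tag{2}$$

### C. Luck Shared between Examples

Let $q=\lfloor N/(2n)\rfloor\ge N/(4n)$. The $q$ differences $d_{j+n}-d_j$, for $j=0,n,\dots,(q-1)n$, sum to at most $2L/N$. Fix one such $j$ with
$$d_{j+n}-d_j\le 8nL/N^2 .$$

Let $\mu_j$ be the conditional law of $(Z_{j+1},\dots,Z_{j+n})$ given $Z_1,\dots,Z_j$. All its marginals equal $Q_j$, so
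$$\mathrm{KL}(\mu_j\|P^n)=\mathrm{KL}(\mu_j\|Q_j^n)+n\,\mathrm{KL}(Q_j\|P).$$
Taking expectations and using the chain rule again,
$$\mathbb E\,\mathrm{KL}(\mu_j\|Q_j^n)=\sum_{i=0}^{n-1}(d_{j+i}-d_j)\le\frac{8n^2L}{N^2}. \tag{3}$$
This leads to our first theorem.

**Theorem 1 (Lost luck of a data set).** *Let $N\ge2n$, and let $(Z_1,\dots,Z_N)$ have an exchangeable law satisfying (1). There is a random distribution $Q$ such that*
$$\mathbb E\,\mathrm{KL}(Q\|P)\le\frac{2L}{N},\qquad \mathrm{TV}\big(\mathrm{Law}(Z_1,\dots,Z_n),\ \mathbb E\,Q^n\big)\le\frac{2n\sqrt L}{N}.$$

*Proof:* Take $Q=Q_j$. The first bound is (2). By exchangeability, $\mathbb E\mu_j$ is the law of $(Z_1,\dots,Z_n)$. The second bound follows from convexity of TV, Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, Jensen's inequality, and (3). ∎

Bounding the relative entropy per example after conditioning goes back to Csiszár [6]. Conditioning on a prefix to remove dependence is known as correlation rounding [21]. It has been used for birthday repetition [19], for finite de Finetti theorems [12], and by Blanc and Valiant [4] to resist adaptive adversaries by subsampling. Their reduction takes $N$ polynomial in $n$ and $\log|\mathcal Z|$.

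Here the budget for the rounding is the luck per example, $2L/N$, rather than the entropy of an example. This removes the domain size. It also permits $N\ll n^2$, where the Diaconis–Freedman bound of order $n^2/N$ [9] says nothing.

### D. The Average of All Trained Systems

Let $u:\mathcal Z^n\to[0,1]$ score a fit set. Let $U(S)$ be the average of $u$ over all ordered lists of $n$ distinct indices. Theorem 1 limits how far any rare event can move this average.

**Theorem 2 (The average is reliable).** *Let $N\ge 2n$. Suppose that $\mathbb E_{Q^n}u\ge\alpha$ whenever $\mathrm{TV}(P,Q)\le\eta$. Then, for $t>0$,*
$$\Pr_{S\sim P^N}[U(S)\le\alpha-t]\le\exp\left(-\min\left\{\frac{t^2N^2}{16n^2},\ \frac{t\eta^2N}{2}\right\}\right).$$

*Proof:* The event is permutation-invariant. Suppose its probability is $e^{-\lambda}>0$. Condition on it and apply Theorem 1 with $L=\lambda$. Pinsker's and Markov's inequalities give $\Pr[\mathrm{TV}(P,Q)>\eta]\le\lambda/(N\eta^2)$. By exchangeability of the conditional law $\mu$,
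$$\alpha-t\ \ge\ \mathbb E_\mu U\ =\ \mathbb E_\mu u(Z_1,\dots,Z_n)\ \ge\ \alpha-\frac{\lambda}{N\eta^2}-\frac{2n\sqrt\lambda}{N}.$$
One of the last two terms is therefore at least $t/2$. Solving for $\lambda$ proves the claim. ∎

**Theorem 3 (Square-root boosting).** *Let $A$ be $\eta$-tolerant on $n$ examples, and let*
$$N\ge48\,n\sqrt L+24L/\eta^2 .$$
*For every $P\in\mathcal P$, with probability at least $1-2\delta$, more than half of the $R$ outputs are acceptable. On this event:*

- *If $G(P)$ is a single answer, Majority returns it.*
- *If $G(P)$ is a ball of radius $\varrho$, Center returns a point within $3\varrho$ of the center of that ball.*

*Proof:* Let $u(F)$ be the probability, over the seed, that $A(F)\in G(P)$. Theorem 2 with $\alpha=2/3$ and $t=1/12$ gives $U(S)>7/12$ except with probability $\delta$. Given $S$, the runs are independent and succeed with probability $U(S)$. When $U(S)>7/12$, Hoeffding's inequality bounds the probability that at most half succeed by $e^{-R/72}\le\delta$.

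The claim about Majority follows. For Center, an acceptable output has more than half of the outputs within distance $2\varrho$. Hence so does the reported output. One of those outputs is acceptable, which gives the bound $3\varrho$. ∎

In particular, any $(a,\varepsilon)$-estimator yields error $3a\,\mathrm{opt}(P)+6\varepsilon$, with probability at least $1-2\delta$, from
$$O\big(n\sqrt L+(a+1)^2L/\varepsilon^2\big) \tag{4}$$
examples.

## V. Optimality of the Square Root

The term $L/\eta^2$ in Theorem 3 is already needed to distinguish coins with heads probabilities $1/2\pm2\eta$. We now show that $n\sqrt L$ is needed as well, by every method.

The construction hides the description of each part of a distribution in a lighter part. Identifying a distribution through a light component appears in [3], and secret sharing is used for a learning lower bound in [17]. We chain such components, so that reading any link requires a birthday coincidence.

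**Theorem 4 (The square root is necessary).** *Fix an integer $J\ge2$ and $L\ge2$. There are arbitrarily large $n$, each with a finite class $\mathcal C$ of distributions, such that:*

*(a) $\mathcal C$ has a $(99,\,2^{3-J})$-estimator on $n$ examples.*

*(b) Any estimator that has TV error at most $1/5$ with probability at least $1-\delta$ on every member of $\mathcal C$ needs more than $\frac n{64}\sqrt{L/J}$ examples.*

*Proof:* Let $b$ be a large integer. Limits in this proof are as $b\to\infty$. Put
$$n=64\cdot2^Jb,\qquad m=n/2,\qquad v_j=(2^{J-j}b)^2,\qquad p_j=\frac{2^{-j}}{2v_j}\qquad(1\le j\le J).$$
Then $mp_j=16/\sqrt{v_j}$.

*The class.* Level $j$ has $2v_j$ positions $(i,c)\in[v_j]\times\{0,1\}$. The two positions with the same $i$ form a *pair*. A table $f_j$ assigns a bit string to each position of level $j$. The entries of $f_1$ are single bits. Each entry of $f_{j+1}$ is as long as the whole table $f_j$, and we require
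$$f_{j+1}(i,0)\oplus f_{j+1}(i,1)=f_j\qquad\text{for every }i. \tag{5}$$
For each sequence $f=(f_1,\dots,f_J)$ satisfying (5), the distribution $C_f\in\mathcal C$ puts mass $p_j$ on every point $(j,i,c,f_j(i,c))$. Level $j$ thus has mass $2^{-j}$. The remaining mass $2^{-J}$ goes to a dummy point.

By (5), $f_j$ determines all earlier tables. Two members with the same $j$th table are therefore within distance $2^{-j}$.

*Part (a).* The estimator builds a list from the first $m$ examples, starting with one fixed member of $\mathcal C$. Whenever it sees examples $(j+1,i,0,y)$ and $(j+1,i,1,y')$, it adds a member whose $j$th table is $y\oplus y'$, if one exists. The list has at most $m^2+1$ members.

It then applies Yatracos selection to the other $m$ examples. Given $D$ candidates, this rule has TV error at most three times that of the best candidate, plus $2\sqrt{\ln(2D^2/\beta)/(2m)}$, with probability at least $1-\beta$ [7, Ch. 6]. We take $\beta=1/10$, so the extra term is $o(1)$.

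Let $P$ be arbitrary, let $C_f$ be a nearest member, and let $\omega=\mathrm{opt}(P)$. We claim that, with probability at least $0.98-o(1)$, some candidate is within $33\omega+2^{1-J}$ of $P$. This is trivial if $\omega>1/32$.

Otherwise, take the largest $j\in\{1,\dots,J-1\}$ with $2^{-(j+1)}\ge8\omega$. Then
$$2^{-j}\le\max\{32\omega,\,2^{1-J}\}.$$
Write $v=v_{j+1}$ and $p=p_{j+1}$. Call a support point of $C_f$ on level $j+1$ *depleted* if its $P$-mass is below $p/2$. At most $2\omega/p\le v/2$ points are depleted. So at least $v/2$ pairs contain no depleted point.

Consider a Poisson number of draws with mean $m/2$. This number is at most $m$ with probability $1-o(1)$. Distinct points now appear independently, and each undepleted point appears with probability at least $1-e^{-4/\sqrt v}\ge3/\sqrt v$. The probability that no undepleted pair appears in full is at most
$$(1-9/v)^{v/2}\le e^{-9/2}<0.02.$$
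Such a pair reveals $f_j$, and its candidate is within $\omega+2^{-j}$ of $P$. This proves the claim. With probability at least $2/3$, the final error is at most $99\omega+6\cdot2^{-J}+o(1)\le99\omega+2^{3-J}$.

*Part (b).* Choose $f_1$ uniformly, and then each $f_{j+1}$ uniformly subject to (5). Draw $N=\lfloor\frac n{64}\sqrt{L/J}\rfloor$ examples from $C_f$. Their levels and positions are independent of $f$. For large $b$ we have $N\le b^2=v_J$.

Let $E$ be the event that no pair appears in full, and let $N_j$ count the draws on level $j$. After $t$ draws on a level, at most $t$ positions would complete a pair. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, and then Jensen's inequality,
$$\Pr[E]\ \ge\ \mathbb E\prod_{j}\prod_{t<N_j}\Big(1-\frac t{2v_j}\Big)\ \ge\ \exp\Big(-\sum_j\frac{\mathbb E\,N_j(N_j-1)}{2v_j}\Big)\ \ge\ \exp\Big(-\frac{2048JN^2}{n^2}\Big)\ \ge\ \sqrt\delta .$$

Fix positions for which $E$ holds. Given $f_1,\dots,f_j$, the entries of $f_{j+1}$ at the distinct observed positions are independent and uniform, since at most one position per pair is observed. By induction, all observations on levels $2,\dots,J$ are jointly independent of $f_1$. Hence, given the sample, $f_1$ is uniform on its unobserved positions.

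Let $X$ be the set of level-1 support points at unobserved positions. Let $X'$ be the same set with every table bit flipped. Since $N\le v_1/4$, we have $C_f(X)\ge7/16$ and $C_f(X')=0$. An estimate $\widehat C$ within $1/5$ of $C_f$ must therefore satisfy $\widehat C(X)>\widehat C(X')$. By symmetry, this has conditional probability at most $1/2$.

The average failure probability is thus at least $\sqrt\delta/2>\delta$. Some fixed $f$ does at least as badly. ∎

Take $J=10$. Then $6\varepsilon=6/128<1/5$, so the factor $\sqrt L$ in (4) is optimal. The estimator in (a) is also $(1/2000)$-tolerant for the task of estimating a member of $\mathcal C$ within $1/15$, so Theorem 3 is optimal too.

Since $n$ can be arbitrarily large, no additive term depending only on the accuracy, tolerance and confidence can replace this factor. Allowing a larger constant multiple of $\varepsilon$ only changes $J$.

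## VI. Agnostic Post-Selection

With a bounded loss, Post-Selection avoids the factor 3 of the Center rule.

**Theorem 5 (Boosting any agnostic learner).** *Let $A$ be an $\varepsilon$-learner on $n$ examples, let $0<\eta\le1/2$, and let*
$$N\ge n\min\{48\sqrt L,\ 1/\eta\}+24L/\eta^2 .$$
*Then Post-Selection has excess error at most $\varepsilon+4\eta$ with probability at least $1-3\delta$. When $1/\eta<48\sqrt L$, the fit indices are drawn with replacement.*

*Proof:* Each validation set has at least $N/2$ examples. Given the indices, these examples are independent of the system trained in that run. By Hoeffding's inequality, all validation errors are within $\eta$ of the true errors, except with probability $2Re^{-N\eta^2}\le\delta$.

If $48\sqrt L\le1/\eta$, Theorem 3 supplies a run with excess error at most $\varepsilon+2\eta$, except with probability $2\delta$. Selection loses at most $2\eta$ more.

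Otherwise, $n/N\le\eta$. Given $S$, each fit set is an independent sample from the empirical distribution of $S$. Except with probability $3^{-R}\le\delta$, some run has empirical excess error at most $\varepsilon$. Its validation error is within $n/N$ of its error on $S$.

Apply Hoeffding's inequality to a fixed member of $\mathcal H$ that is within $\eta/2$ of optimal. The empirical optimum exceeds the true optimum by at most $\eta$, except with probability $e^{-N\eta^2/2}\le\delta$. The selected system therefore has excess error at most $\varepsilon+3\eta$. ∎

The $1/\eta$ branch is close to what [2] and [11] give together. The $\sqrt L$ branch is new.

One might hope that $O(n+L/\varepsilon^2)$ examples always suffice, as they do for binary classification. The next theorem refutes this. Like the nearest-neighbor classifiers examined in [23], its learner relies on memorizing and on validated guessing.

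**Theorem 6 (Confidence is not additive).** *Fix integers $r\ge4$ and $K\ge1$. For every sufficiently large integer $B$, put*
$$k=\lfloor B^{r-1}/\ln^2B\rfloor,\qquad n=64Kk,\qquad\varepsilon=\frac1{400KB}.$$
*There is a finite learning problem with loss in $[0,1]$ such that:*

*(a) It has an $\varepsilon$-learner on $n$ examples.*

*(b) For $4\le L\le n\varepsilon^2$, attaining excess error $K\varepsilon$ with probability at least $1-\delta$ for all distributions requires more than $nL^{1/r}/(1280K)$ examples.*

*Proof:* Limits in this proof are as $B\to\infty$. Put $M=kB$, $v=M^2$, and $\gamma=4K\varepsilon=1/(100B)$.

*A hypergraph.* We need a family $\Gamma$ of $r$-subsets of $[v]$, called edges, with two properties:

(i) $|\Gamma|\le6(2v/k)^r$.

(ii) In every $M$-subset of $[v]$, at least $9/10$ of the $k$-subsets contain an edge.

Include each $r$-subset independently with probability $3/\binom kr$. Markov's inequality gives (i) with probability at least $1/2$. A fixed $k$-subset contains no edge with probability at most $e^{-3}<1/20$.

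We use the following bound [13]. Suppose $D$ indicators are functions of independent variables, and each variable affects at most $\Delta$ of them. Then their average exceeds its mean by at least $t$ with probability at most $\exp(-2t^2D/\Delta)$.

For the $k$-subsets of a fixed $M$-set, $D/\Delta=\binom Mk/\binom{M-r}{k-r}\ge B^r$. So (ii) fails with probability at most $v^Me^{-B^r/200}$. This is $o(1)$, because $M\ln v=O(B^r/\ln B)$. Hence $\Gamma$ exists.

*The problem.* A secret is a string $s\in\{0,1\}^v$. A sharing $\sigma$ of $s$ consists of strings $\sigma_{I,x}\in\{0,1\}^v$, for $x\in I\in\Gamma$, such that $\bigoplus_{x\in I}\sigma_{I,x}=s$ for every edge $I$.

An example is a triple $(x,y,\tau)$. Here $x\in[v]$ is its vertex, $y$ is a bit, and $\tau$ lists one string $\tau_I$ for each edge $I\ni x$. The example is *valid* for $(s,\sigma)$ if $y=s_x$ and $\tau_I=\sigma_{I,x}$ for all these edges.

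The loss is one minus the gain. There are three kinds of output, and each gains zero except as stated.

- A benchmark hypothesis $h_{s,\sigma}\in\mathcal H$ gains $\gamma$ on valid examples.
- A guesser $g_s$ gains $\gamma$ if $y=s_x$.
- A memorizer of a set $X\subseteq[v]$ with $|X|\le n$ gains $1$ if $x\in X$.

*Part (a).* From the first $n/2$ examples, list the memorizer of all observed vertices. For each $r$ examples whose vertices form an edge $I$, also list the guesser given by the XOR of their strings $\tau_I$. Select from this list using the other $n/2$ examples. Selection loses more than $\varepsilon$ with probability at most $2(n^r+1)e^{-n\varepsilon^2/4}=o(1)$, since $r\ge4$.

Let $h_{s,\sigma}$ be the best benchmark hypothesis for $P$. Its gain is $\gamma\pi$, where $\pi$ is the probability of a valid example. If $\pi\le1/(4K)$, every output has excess error at most $\varepsilon$. Assume otherwise. It suffices to show that, with probability at least $0.88-o(1)$, some candidate gains at least $\gamma\pi$.

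With probability $1-o(1)$, the first half contains at least $4k$ valid examples. The vertices $x_1,x_2,\dots$ of successive valid examples are independent with a common law $Q$. The expected $Q$-mass of $\{x_1,\dots,x_t\}$ is
$$w(t)=\sum_xQ(x)\big(1-(1-Q(x))^t\big).$$
This function is nondecreasing and concave, with $w(0)=0$. We distinguish two cases.

First, suppose $w(2M)\ge1/100$. Concavity gives $w(4k)\ge2\gamma$. The appearances of distinct vertices are negatively correlated, and $Q(x)(1-Q(x))^{4k}\le1/(4k)$. So the mass of $\{x_1,\dots,x_{4k}\}$ has variance at most $w(4k)/(4k)$. By Chebyshev's inequality, this mass is at least $\gamma$, except with probability $1/(2k\gamma)=o(1)$. The memorizer then gains at least $\gamma\pi$.

Second, suppose $w(2M)<1/100$. Extend the sequence to $2M$ draws. Each draw repeats an earlier one with probability below $1/100$. By Markov's inequality, there are at least $M$ distinct values with probability at least $0.98$. Mark $M$ positions that carry distinct values.

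The first $4k$ draws have the same law as the draws at $4k$ uniformly chosen distinct positions. The number of marked positions chosen has mean $2k$ and variance at most $k$, so it is at least $k$ with probability $1-o(1)$. Given their number, these positions form a uniform subset of the marked ones. By (ii), their vertices contain an edge with probability at least $9/10$. The guesser $g_s$ is then listed, and it gains at least $\gamma\pi$.

*Part (b).* Choose $s$ uniformly, and choose $\sigma$ uniformly among its sharings. Let $P$ be uniform on the $v$ valid examples, so the best benchmark gain is $\gamma$. Take $N=\lfloor kL^{1/r}/20\rfloor$. For large $B$, the assumption on $L$ gives $L\le N\le M$.

Let $E$ be the event that the $N$ sampled vertices contain no edge. To bound its probability, form a set $W$ by keeping each vertex independently with probability $\rho=4N/v$. Decreasing events are positively correlated under a product measure (Harris's inequality). Hence, by (i),
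$$\Pr[W\text{ contains no edge}]\ge(1-\rho^r)^{|\Gamma|}\ge\exp\big(-12(8N/k)^r\big)\ge\sqrt\delta .$$
A Chernoff bound gives $\Pr[|W|<N]\le e^{-N}\le\delta$. Given their sizes, both $W$ and the set of sampled vertices are uniform, and the latter has size at most $N$. Therefore
$$\Pr[E]\ge\sqrt\delta-\delta>2\delta .$$

On $E$, every edge has an unobserved share, so the observed shares are independent of $s$. Given the sample, $s$ is thus uniform on the unobserved vertices.

Any memorizer gains at most $n/v\le\gamma/2$. An output $g_{s'}$ or $h_{s',\sigma'}$ gains at most $\gamma$ times the fraction of coordinates on which $s'$ agrees with $s$. With conditional probability at least $1/2$, that fraction is at most $1/2+N/v\le5/8$. The excess error is then at least $3\gamma/8>K\varepsilon$.

The average failure probability exceeds $\delta$, and so does the failure probability for some fixed $(s,\sigma)$. ∎

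In Theorem 6 we have $n+L/\varepsilon^2\le2n$, so the additive term cannot absorb the increase. Taking $r=4$ gives a factor of order $L^{1/4}$ for every $L\ge4$. Taking $L=n\varepsilon^2$ gives the factor $\varepsilon^{-(1-3/r)+o(1)}$. Since $r$ is arbitrary, the factor $1/\varepsilon$ from Theorem 5 with $\eta=\varepsilon$ cannot be replaced by any smaller power.

## VII. Broader Issues

### A. Tolerance Is Needed

Suppose each example reveals an unknown bit with probability $2/n$ and is blank otherwise. Then $n$ examples determine the bit with probability above $2/3$. With $N$ examples, every method fails on one of the two bits with probability at least $\frac12(1-2/n)^N$. Without tolerance, the classical cost $nL$ is therefore necessary.

### B. Selected Data Sets

A published data set may be the most favorable of $D$ independent attempts. By Theorem 1, a random subsample of size much smaller than $N/\sqrt{\ln D}$ behaves like an honest sample from a random population. That population has expected TV distance at most $\sqrt{(\ln D)/N}$ from the true one. Resampling removes the dependence that selection creates, but this shift of the population remains.

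### C. Resources of Boosting

The protocols make $O(L)$ calls to the original learner, as the classical method does. They preserve polynomial running time, and they always report one of that learner's own outputs.

## VIII. Conclusions

Treating rare failures as Post-Selections of data sets gives three results. (A) Every tolerant learner can be boosted to confidence $1-\delta$ at a factor $O(\sqrt{\log(1/\delta)})$ in sample size, plus the usual additive term. (B) This factor is optimal, already for agnostic density estimation. (C) In improper agnostic learning with bounded loss, confidence is not additive, and its worst-case price in terms of the accuracy is $\varepsilon^{-1+o(1)}$. In that last setting, the exact exponent of $\log(1/\delta)$, which lies in $[1/4,1/2]$, remains open.
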